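# Adaptive Probability Beats the Coupon Collector in SAGA

Claude

*Autonomous unpublished manuscript*

## Abstract

In SAGA, the sampled index determines both the stochastic gradient and the entry of the gradient table that is refreshed. The *Adaptive Probability* (AP) of Shen, Qian, Zhou and Mu (2016) is optimal for the first task. Their analysis of AdaSAGA needs additional uniform samples, and they expect non-uniform sampling to leave the table stale. In this paper, we ask how well AP refreshes the table on its own. Let $n$ be the number of components and $\kappa$ the average condition number. We prove that AdaSAGA needs no uniform samples to converge in $\mathcal O((n+\kappa)\log(1/\epsilon))$ iterations. When $n\gg\kappa$, its error contracts at the rate $\kappa/n$ per $n$ iterations, up to powers of $\log(n/\kappa)$, whereas a fixed distribution can guarantee only a constant factor. A matching lower bound shows that no sampling rule does better. Additionally, an efficient variant attains this rate with one gradient per iteration. Consequently, the oracle complexity of finite sums in this regime is $(1+o(1))\,n\log(1/\epsilon)/\log(n/\kappa)$ at high accuracy.

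## 1 Introduction

Many learning tasks reduce to the regularized finite sum problem

$$\min_{\mathbf w\in\mathbb R^d}\ \mathbf P(\mathbf w):=\mathbf F(\mathbf w)+\mathbf G(\mathbf w),\qquad \mathbf F:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with smooth convex $f_i$ and a convex regularizer $\mathbf G$. SAGA [Defazio *et al.*, 2014] solves (1) using a table that holds one past gradient $\alpha_i$ per component. Each iteration draws an index, uses it to correct the table average, and overwrites the corresponding entry.

Fixed sampling distributions are well understood. A suitable one gives the complexity $\mathcal O((n+\kappa)\log(1/\epsilon))$ [Gower *et al.*, 2018; Qian *et al.*, 2019], by balancing small variance against frequent refreshing [Morin and Giselsson, 2020]. No fixed distribution removes the term $n\log(1/\epsilon)$, because some components go unvisited for a long time, as in the coupon collector's problem [Lan and Zhou, 2018]. Hannah *et al.* (2018) showed that the full passes of SVRG reduce this term by a factor of order $\log(n/\kappa)$, which separates SVRG from SAGA.

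Shen *et al.* (2016) proposed AdaSAGA, which draws $i$ with probability proportional to $\|\nabla f_i(\mathbf w)-\alpha_i\|$. This Adaptive Probability minimizes the variance of the current step, without regard to later steps. Their convergence theorem carries a footnote requiring additional uniform samples, as in [Schmidt *et al.*, 2015]. They also argue that non-uniform sampling aggravates the coupon collector effect, and so add periodic full updates to their practical method HVRG. The later adaptive analysis of Zhao *et al.* (2023) concerns methods whose memory is refreshed by an independent coin.

This leaves a basic question: *how good is AP as a rule for refreshing the table?* To our knowledge, no rate has been proved for AdaSAGA as it is actually run. We make three contributions.

i. We prove that AdaSAGA without uniform samples has iteration complexity $\mathcal O((n+\kappa)\log(1/\epsilon))$. The proof uses a new Lyapunov function built from *pairs* of table entries.

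ii. We prove that AP removes the coupon collector effect. For $n\gg\kappa$, AdaSAGA contracts at the rate $(\kappa/n)^{1-o(1)}$ per $n$ iterations. The exponent $1$ is optimal among all sampling rules, including rules that know the whole problem.

iii. We give a sampling rule with constant overhead that attains the same exponent. Our lower bound also covers all randomized incremental gradient algorithms, so this determines the leading constant of the oracle complexity.

## 2 Preliminaries

### 2.1 Notations and Assumptions

Each $f_i$ is convex and $L_i$-smooth with $L_i>0$, $\mathbf F$ is $\mu$-strongly convex, and $\mathbf G$ is proper, closed and convex. The minimizer is $\mathbf w^*$, and $\text{prox}_{\eta,\mathbf G}(\mathbf y):=\operatorname{argmin}_{\mathbf x}\frac1{2\eta}\|\mathbf x-\mathbf y\|^2+\mathbf G(\mathbf x)$. For a starting point $\mathbf w^{(0)}$ in the domain of $\mathbf G$, we write

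$$\bar L:=\frac1n\sum_iL_i,\qquad \kappa:=\frac{\bar L}{\mu},\qquad \lambda:=\log\frac n\kappa,\qquad \Delta:=\frac2\mu\big[\mathbf P(\mathbf w^{(0)})-\mathbf P(\mathbf w^*)\big].$$

Note that $\kappa\ge1$ and $\Delta\ge\|\mathbf w^{(0)}-\mathbf w^*\|^2$. A random point $\mathbf w$ is *$\epsilon$-accurate* if $\mathbb E\|\mathbf w-\mathbf w^*\|^2\le\epsilon\Delta$. An *epoch* is $n$ iterations.

We measure gradients against a reference distribution $\pi$, which AdaSAGA itself never uses:

$$\pi_i:=\frac1{2n}+\frac{L_i}{2n\bar L},\qquad z_i(\mathbf w):=\frac{\|\nabla f_i(\mathbf w)-\nabla f_i(\mathbf w^*)\|}{n\pi_i},\qquad Z(\mathbf w)^2:=\sum_i\pi_iz_i(\mathbf w)^2 .$$

Each $z_i$ is $2\bar L$-Lipschitz. Let $\Gamma(\mathbf w):=\langle\nabla\mathbf F(\mathbf w)-\nabla\mathbf F(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\ge\mu\|\mathbf w-\mathbf w^*\|^2$. By [Nesterov, 2004, Theorem 2.1.5], the quantity $\|\nabla f_i(\mathbf w)-\nabla f_i(\mathbf w^*)\|^2/L_i$ is at most each of

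$$\langle\nabla f_i(\mathbf w)-\nabla f_i(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\quad\text{and}\quad 2\big[f_i(\mathbf w)-f_i(\mathbf w^*)-\langle\nabla f_i(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\big].$$

Summing over $i$ and using $-\nabla\mathbf F(\mathbf w^*)\in\partial\mathbf G(\mathbf w^*)$ gives

$$Z(\mathbf w)^2\le2\bar L\,\Gamma(\mathbf w),\qquad Z(\mathbf w^{(0)})^2\le2\bar L\mu\Delta. \tag{2}$$

### 2.2 SAGA with Adaptive Probability

**Algorithm 1** AdaSAGA [Shen *et al.*, 2016]

Set $\alpha_i:=\nabla f_i(\mathbf w^{(0)})$ for all $i$, and let $\bar\alpha$ denote the current table average. For $k=1,2,\dots$:

1. Let $\beta_i:=\nabla f_i(\mathbf w^{(k-1)})-\alpha_i$. Draw $j$ with probability $p_j:=\|\beta_j\|/\sum_i\|\beta_i\|$.
2. Set $\mathbf g:=\beta_j/(np_j)+\bar\alpha$ and $\mathbf w^{(k)}:=\text{prox}_{\eta,\mathbf G}(\mathbf w^{(k-1)}-\eta\mathbf g)$.
3. Set $\alpha_j:=\nabla f_j(\mathbf w^{(k-1)})$ (Option I) or $\alpha_j:=\nabla f_j(\mathbf w^{(k)})$ (Option II).

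If all $\beta_i$ vanish, we take $\mathbf g:=\bar\alpha$ and leave the table unchanged. In every case $\mathbf g$ is an unbiased estimate of $\nabla\mathbf F(\mathbf w^{(k-1)})$. Shen *et al.* use Option II in their pseudocode and Option I in their analysis. Our results cover both.

## 3 Methodology

We first study the table apart from the iterates. The scaled error of entry $i$ is

$$u_i:=\|\alpha_i-\nabla f_i(\mathbf w^*)\|/(n\pi_i). \tag{3}$$

AP sees the numbers $b_i:=\|\beta_i\|/(n\pi_i)$, and these differ from $u_i$ by at most $z_i$. This motivates the following abstraction.

**Definition 1.** A *refresh step* is specified by $u,y,b\in\mathbb R_+^n$ with $|b_i-u_i|\le y_i$ for all $i$. Put

$$A:=\sum_i\pi_iu_i,\qquad S:=\sum_i\pi_ib_i,\qquad Y:=\Big(\sum_i\pi_iy_i^2\Big)^{1/2}.$$

An index $j$ is drawn with probability $\pi_jb_j/S$, and $u'$ is $u$ with $u_j$ replaced by $y_j$. If $S=0$, then $u':=u$.

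### 3.1 Two Potentials

Our first potential is

$$\Phi(u):=\sum_{i,l=1}^n\min(\pi_i,\pi_l)\min(u_i,u_l)^2 . \tag{4}$$

It is nondecreasing in each coordinate. Since $\min(\pi_i,\pi_l)\le2n\pi_i\pi_l$, it satisfies $\Phi(u)\le2nA^2$.

**Lemma 1.** *Every refresh step satisfies*
$$\mathbb E\,\Phi(u')\le\Phi(u)-A^2/200+14Y^2 .$$

**Remark 1.** The variance of AdaSAGA is at most $S^2\le2A^2+2Y^2$. Thus the decrease of $\Phi$ pays for the part of the variance caused by stale entries.

Lemma 1 yields a constant contraction per epoch. To obtain a contraction close to $e^{-\ell}$, we weight each error level by an exponential of the number of entries above it:

$$N_u(v):=\#\{i:2n\ell^2u_i^2>v\},\qquad \Psi(u):=\int_0^{\Phi(u)}\Big(\frac{\Phi(u)}v\Big)^{1/\ell}e^{\ell N_u(v)/n}\,dv . \tag{5}$$

For $\ell\ge2$, this potential is nondecreasing in each coordinate, and $\Phi\le\Psi\le2e^\ell\Phi$.

**Lemma 2.** *If $8\le\ell\le\sqrt n$, every refresh step satisfies*
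$$\mathbb E\,\Psi(u')\le\Big(1-\frac{\ell-5}n\Big)\Psi(u)+1601\,\ell^8e^\ell\,Y^2 .$$

**Remark 2.** The factor $e^\ell$ determines the final exponent. If squared errors decay by $e^{-\ell}$ per epoch, then $e^\ell$ is the price of information that is exactly one epoch old. Up to powers of $\ell$, AP pays no more than this price.

### 3.2 AP vs. Fixed Sampling

Two examples with uniform $\pi$ show the advantage of AP and the difficulty in analyzing it.

First, suppose $y=0$ at every step. AP never draws an entry that is already correct, so it clears the table within $n$ steps. A fixed distribution leaves, in expectation, at least a fraction $(1-1/n)^n$ of the entries untouched in that time.

Second, AP tends to store outliers. Let $u=(1,\dots,1)$, $y=(\sqrt n,1,\dots,1)$ and $b_i=|y_i-u_i|$. Then $A=1$ and $Y^2<2$, and index $1$ is drawn with certainty. The usual potential $\sum_iu_i^2$ grows by $n-1$, and $nA^2$ grows by about $2\sqrt n$. Neither can satisfy an inequality like that of Lemma 1 with absolute constants. The potential $\Phi$ grows by less than $1$.

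## 4 Analysis

This section states the convergence rates and shows that the fast rate is optimal. Complete proofs are in the appendices.

### 4.1 Convergence Analysis of AdaSAGA

**Theorem 1.** *Let $c_1:=1/(1.4\cdot10^6)$. For every $0<\eta\le c_1/\bar L$, Algorithm 1 with either option satisfies*
$$\mathbb E\|\mathbf w^{(k)}-\mathbf w^*\|^2\le(1+n\eta\mu)\Big(1-\min\Big\{\eta\mu,\frac1{800n}\Big\}\Big)^k\Delta .$$
*In particular, $\eta=c_1/(\bar L+n\mu)$ gives an $\epsilon$-accurate point in $\mathcal O((n+\kappa)\log(2/\epsilon))$ iterations.*

**Remark 3.** The uniform samples of Shen *et al.* (2016) are therefore unnecessary for this order of complexity. We have not optimized constants. We do not recover their step size $1/(4\bar L)$ or their trajectory-dependent refinement of $\bar L$.

**Theorem 2.** *Let $\ell\ge8$ satisfy $10^8\ell^{10}e^\ell\le n/\kappa$, and take $\eta=\ell/(n\mu)$. Algorithm 1 with either option satisfies*
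$$\mathbb E\|\mathbf w^{(k)}-\mathbf w^*\|^2\le2e^{-(\ell-6)k/n}\Delta .$$
*In particular, for large $n/\kappa$, the choice $\ell=\lambda-10\log\lambda-19$ gives*
$$\mathbb E\|\mathbf w^{(k)}-\mathbf w^*\|^2\le2\Big(e^{25}\lambda^{10}\,\frac\kappa n\Big)^{k/n}\Delta .$$

**Remark 4.** Together, the two theorems give the iteration complexity
$$\mathcal O\Big(\Big(\kappa+\frac n{\log(2+n/\kappa)}\Big)\log\frac2\epsilon\Big)$$
for all $n$ and $\kappa$. Methods that draw indices independently from a fixed distribution and stay in the span of the observed gradients need $\Omega(n\log(1/\epsilon))$ iterations in the worst case as $\epsilon\to0$ [Lan and Zhou, 2018; Hannah *et al.*, 2018, Corollary 3]. AP thus improves on every fixed distribution by an unbounded factor, even when all $L_i$ are equal. Given its constants, Theorem 2 should be read as an asymptotic statement.

### 4.2 Optimality

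For the lower bound, take $\mathbf G\equiv0$ and $\mathbf w^{(0)}=0$. We consider two classes of methods.

- A *span method* maintains a subspace $V$, initially $\{0\}$, and outputs a point of $V$. In one step it selects an index $j$ and then, finitely many times, adds to $V$ a gradient $\nabla f_j(\mathbf x)$ with $\mathbf x\in V$. All its choices may use full knowledge of the problem.
- An *oracle method* is an arbitrary randomized algorithm that learns about the problem only through queries. In one step it submits any pair $(j,\mathbf x)$ and receives $f_j(\mathbf x)$ and $\nabla f_j(\mathbf x)$.

With any sampling rule and any step sizes, $k$ iterations of SAGA form a span method with $n+k$ steps. This includes both options of Algorithm 1.

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. Let $\mu>0$, $\kappa\ge4$, $\lambda=\log(n/\kappa)\ge4$ and $k\ge0$. In a sufficiently large dimension, for every span method or oracle method with $k$ steps, there are convex $\kappa\mu$-smooth $f_1,\dots,f_n$ with $\mu$-strongly convex average on which the output $\hat{\mathbf w}$ satisfies*
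$$\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\frac{\Delta}{48\lambda}\Big(\frac{c_2}\lambda\cdot\frac\kappa n\Big)^{k/n}>0.$$

**Remark 5.** By Theorems 2 and 3, the best contraction per epoch of any sampling rule is $\kappa/n$ up to powers of $\lambda$, and AP attains it. The quadratic instances of Hannah *et al.* (2018, Appendix B), which refine Arjevani and Shamir (2016), give a factor of order $(\kappa/n)^2$ per $n$ steps for oblivious linear algorithms. The bound of Woodworth and Srebro (2016, Theorem 8) covers all randomized algorithms, but assumes $\kappa>161n$.

**Remark 6.** Our proof borrows the splitting into independent blocks from [Agarwal and Bottou, 2015; Lan and Zhou, 2018]. It also borrows randomly hidden directions from [Woodworth and Srebro, 2016], and smooth gating in the spirit of [Carmon *et al.*, 2020]. The improved exponent comes from a gate that opens only after almost all components of a block have been visited.

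## 5 Efficient Variant

Theorems 1 and 2 count iterations, and evaluating AP costs $n$ gradients per iteration. The fast rate can also be obtained by using the age of an entry in place of its error. This is close in spirit to the probability shrinkage heuristic of AdaSDCA+ [Csiba *et al.*, 2015] and HVRG [Shen *et al.*, 2016].

**Algorithm 2** Queue-SAGA

Keep the indices in a queue, initially in any order, and let $m:=\lfloor n/\ell\rfloor$. Run Algorithm 1 with Option I, but in every iteration draw $j$ from
$$p_i:=\frac{\pi_i}\ell+\Big(1-\frac1\ell\Big)\frac{\mathbf 1\{i\text{ is among the first }m\text{ indices of the queue}\}}m ,$$
and then move $j$ to the back of the queue.

**Per Iteration Complexity.** Only $\beta_j$ is needed, so an iteration evaluates one gradient and one proximal operator. Sampling takes $\mathcal O(1)$ time with an alias table for $\pi$, an unordered array for the first $m$ indices, and a doubly linked list for the others. No full pass is made after initialization.

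**Theorem 4.** *Let $\ell\ge2$ satisfy $22\,\ell^4e^\ell\le n/\kappa$, and take $\eta=\ell/(n\mu)$. Algorithm 2 satisfies*
$$\mathbb E\|\mathbf w^{(k)}-\mathbf w^*\|^2\le2e^{-(\ell-2)k/n}\Delta .$$

**Corollary 1.** *Suppose $\kappa\ge4$, $n/\kappa\to\infty$ and $\log(1/\epsilon)/\log(n/\kappa)\to\infty$. The smallest query budget with which an oracle method finds an $\epsilon$-accurate point on every problem in the class of Theorem 3 is*
$$(1+o(1))\,\frac{n\log(1/\epsilon)}{\log(n/\kappa)} .$$

*Proof.* Theorem 4 with $\ell=\lambda-4\log\lambda-4$ uses $n+\lceil n\log(2/\epsilon)/(\ell-2)\rceil$ queries. Theorem 3 requires at least $n\,[\log(1/\epsilon)-\log(48\lambda)]/[\lambda+\log(\lambda/c_2)]$ queries. ∎

**Remark 7.** At high accuracy, the bounds of Hannah *et al.* (2018) correspond to a leading constant of $4$ for SVRG and a lower bound of $1/2$ for oblivious linear algorithms. Corollary 1 shows that the constant over all randomized algorithms is $1$. We do not claim that Algorithm 2 is the only method attaining it.

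## 6 Conclusion

AP was designed to minimize the variance of a single step. We have shown that it also keeps the SAGA table fresh without uniform samples or full updates. When $n\gg\kappa$, it does so at the best possible exponent, and a simple queue attains the same exponent with one gradient per iteration. The largest admissible step size for AdaSAGA and the exact power of $\log(n/\kappa)$ in its rate remain open.

## Appendix A: Proofs of Lemmas 1 and 2

Write $\Phi=\Phi(u)$ and $\Phi'=\Phi(u')$, and similarly for $\Psi$. For an index set $B$, let $\pi(B):=\sum_{i\in B}\pi_i$. Since $\sum_i\pi_iy_i\le Y$,

$$\Big|\sum_{i\in B}\pi_ib_i-\sum_{i\in B}\pi_iu_i\Big|\le Y,\qquad\text{and in particular }|S-A|\le Y. \tag{6}$$

If $S=0$, then $u'=u$ and $A\le Y$. Lemma 1 is then immediate, and Lemma 2 follows from $\Psi\le4ne^\ell A^2$. Assume from now on that $S>0$.

Let $\mathcal U$ be the event $\{y_j>u_j\}$. On $\mathcal U$ we have $b_j\le2y_j$, so

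$$\mathbb E[S\,y_j\mathbf 1_{\mathcal U}]=\sum_{i:\,y_i>u_i}\pi_ib_iy_i\le2Y^2. \tag{7}$$

### A.1 Proof of Lemma 1

**Increase of $\Phi$.** The potential can increase only on $\mathcal U$. From $u_l\le y_l+b_l$ we obtain
$$\min(y_j,u_l)^2\le\big(y_l+\min(y_j,b_l)\big)^2\le2y_l^2+2y_jb_l.$$
Hence
$$\Phi'-\Phi\le\pi_jy_j^2+2\sum_{l\ne j}\pi_l\min(y_j,u_l)^2\le4Y^2+4Sy_j .$$
By (7),

$$\mathbb E(\Phi'-\Phi)_+\le12Y^2. \tag{8}$$

**Decrease of $\Phi$.** We claim that for every nonempty index set $B$,

$$\mathbb E(\Phi-\Phi')_+\ge\frac{\big(\sum_{i\in B}\pi_iu_i-4Y\big)_+^3}{96\,S\,\pi(B)} . \tag{9}$$

Let $I:=\{i\in B:u_i>4y_i\}$ and $W:=\sum_{i\in I}\pi_iu_i$. Then $W\ge\sum_{i\in B}\pi_iu_i-4Y$, and we may assume $W>0$. For $h=0,1,\dots$, put
$$s_h:=\frac{2^hW}{3\pi(B)},\qquad I_h:=\{i\in I:s_h<u_i\le2s_h\}.$$

Suppose $j\in I_h$. Then $y_j\le s_h/2$ and $b_j\ge\frac34s_h$. Replacing $u_j$ by $y_j$ increases no term of (4). For each $l\in I_h$, including $l=j$, it decreases the term $(j,l)$ by at least $\frac34s_h^2\min(\pi_j,\pi_l)$, and likewise the term $(l,j)$. Therefore

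$$S\,\mathbb E(\Phi-\Phi')_+\ge\frac9{16}\sum_hs_h^3\sum_{j\in I_h}\pi_j\Big(\pi_j+2\sum_{l\in I_h\setminus\{j\}}\min(\pi_j,\pi_l)\Big)\ge\frac9{16}\sum_hs_h^3\,\pi(I_h)^2,$$

where we used $(\pi_j+\pi_l)\min(\pi_j,\pi_l)\ge\pi_j\pi_l$.

The indices of $I$ with $u_i\le s_0$ contribute at most $W/3$ to $W$. Thus $W/3\le\sum_hs_h\pi(I_h)$. By Cauchy–Schwarz,
$$\frac{W^2}9\le\Big(\sum_hs_h^3\pi(I_h)^2\Big)\sum_h\frac1{s_h}=\frac{6\pi(B)}W\sum_hs_h^3\pi(I_h)^2 .$$
The last two displays give (9), since $\frac9{16}\cdot\frac1{54}=\frac1{96}$.

**Conclusion.** If $A\ge20Y$, apply (9) with $B=\{1,\dots,n\}$ and $S\le1.05A$. This gives
$$\mathbb E(\Phi-\Phi')_+\ge\frac{(0.8A)^3}{96\cdot1.05A}\ge\frac{A^2}{200}.$$
Otherwise $A^2/200\le2Y^2$. In both cases $\mathbb E(\Phi-\Phi')_+\ge A^2/200-2Y^2$. Combining this with (8) proves the lemma. ∎

### A.2 Proof of Lemma 2

Put $\theta:=1/\ell$ and $Q:=e^{\ell/n}$. Since $\ell^2\le n$,

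$$\frac{\ell-1/2}n\le1-\frac1Q\le\frac\ell n. \tag{10}$$

We will also use $\int_0^x(\Phi/v)^\theta dv=\Phi^\theta x^{1-\theta}/(1-\theta)$.

Let $u^-$ be the coordinatewise minimum of $u$ and $u'$, and let $\Phi^-:=\Phi(u^-)$. Only one coordinate changes, so monotonicity gives
$$\Psi'=\Psi(u^-)+(\Psi'-\Psi)\mathbf 1_{\mathcal U},\qquad \Phi-\Phi^-=(\Phi-\Phi')_+ .$$

**Step 1: the increase.** On $\mathcal U$, first replace $N_u$ by $N_{u'}$ in (5), and then replace $\Phi$ by $\Phi'$.

The first replacement raises $Q^{N(v)}$ by at most $e^\ell\ell/n$, and only for $v<2n\ell^2y_j^2$. With $x:=\min(\Phi,2n\ell^2y_j^2)$, it raises the integral by at most
$$\frac{\ell e^\ell}n\cdot2\sqrt{\Phi x}\le4\ell^2e^\ell A\min(A,y_j).$$

The kernel $(\Phi/v)^\theta\mathbf 1\{v\le\Phi\}$ is nondecreasing in $\Phi$ and has integral $\Phi/(1-\theta)$. So the second replacement raises the integral by at most $2e^\ell(\Phi'-\Phi)$.

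Next, $\mathbb E[A\min(A,y_j)\mathbf 1_{\mathcal U}]\le4Y^2$. This is clear if $A\le2Y$. Otherwise $A\le2S$ by (6), and the bound follows from (7). Together with (8), we get

$$\mathbb E[(\Psi'-\Psi)\mathbf 1_{\mathcal U}]\le(16\ell^2+24)e^\ell Y^2\le\ell^8e^\ell Y^2. \tag{11}$$

If $\Phi=0$, then $\Psi(u^-)=\Psi=0$ and we are done. Assume $\Phi>0$.

**Step 2: contraction at high levels.** We have
$$\Psi(u^-)\le\int_0^\Phi\Big(\frac\Phi v\Big)^\theta Q^{N_u(v)}X(v)\,dv,\qquad X(v):=\Big(\frac{\Phi^-}\Phi\Big)^\theta Q^{N_{u^-}(v)-N_u(v)} .$$
Both factors of $X(v)$ are at most $1$. Let
$$M:=\sqrt{200\ell^5}\ge2560,\qquad v_0:=2n\ell^2M^2Y^2,\qquad \sigma:=\frac{\ell-4}n.$$
We claim that

$$\mathbb EX(v)\le1-\sigma\qquad\text{whenever }v_0<v\le\Phi. \tag{12}$$

Fix such a $v$ and define $t>0$ by $v=2n\ell^2t^2$. Then $N_u(v)=\#\{i:u_i>t\}$. Since $\Phi\le2nA^2$, we have $MY<t\le A/\ell$. By Markov's inequality, the set $B:=\{i:y_i>t\}$ has $\pi(B)\le M^{-2}$.

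*Case 1: $\sum_{i\in B}\pi_iu_i\le A/\ell$.* The set $J:=\{i:y_i\le t<u_i\}$ satisfies
$$\sum_{i\in J}\pi_iu_i\ge A-A/\ell-t\ge(1-2/\ell)A.$$
By (6),
$$\Pr\{j\in J\}\ge\frac{(1-2/\ell)A-Y}{A+Y}\ge1-\frac2\ell-\frac{2Y}A\ge1-\frac3\ell .$$
When $j\in J$, the count $N(v)$ drops by one. Hence, by (10),
$$\mathbb EX(v)\le1-(1-3/\ell)(1-1/Q)\le1-\sigma.$$

*Case 2: $\sum_{i\in B}\pi_iu_i>A/\ell$.* Since $Y<A/(\ell M)$, inequality (9) gives
$$\mathbb E(\Phi-\Phi^-)\ge\frac{M^2(A/\ell)^3(1-4/M)^3}{96A(1+1/M)}\ge\frac{M^2A^2}{100\ell^3}=2\ell^2A^2\ge\frac{\ell^2}n\Phi .$$
By concavity, $x^\theta\le1-\theta(1-x)$. Therefore $\mathbb EX(v)\le1-\ell/n\le1-\sigma$. This proves (12).

**Step 3: the low levels.** For $v\le v_0$ we use only $X(v)\le1$. With (12), this gives
$$\mathbb E\Psi(u^-)\le(1-\sigma)\Psi+\sigma e^\ell\,\frac{\Phi^\theta v_0^{1-\theta}}{1-\theta}.$$
For $\ell\ge8$ we have $e^{\ell/(1-\theta)}\le e^{\ell+8/7}\le4e^\ell$. The weighted arithmetic–geometric mean inequality then gives
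$$e^\ell\Phi^\theta v_0^{1-\theta}\le\theta\Phi+(1-\theta)\,4e^\ell v_0 .$$
Since $v_0=400n\ell^7Y^2$ and $\Phi\le\Psi$,
$$\mathbb E\Psi(u^-)\le(1-\sigma)\Psi+\frac{\sigma\Phi}{\ell-1}+4\sigma e^\ell v_0\le\Big(1-\frac{\ell-5}n\Big)\Psi+1600\,\ell^8e^\ell Y^2 .$$
Adding (11) completes the proof. ∎

## Appendix B: Proofs of Theorems 1 and 2

As in [Defazio *et al.*, 2014], we add a table potential to the squared distance.

**Lemma 3.** *Let $\Xi\ge0$ be nondecreasing in each coordinate, and let $\rho\in[0,1]$ and $K\ge1$. Suppose that every refresh step satisfies*
$$\mathbb E\,\Xi(u')\le(1-\rho)\Xi(u)-A^2/200+KY^2. \tag{13}$$
*If $\eta\le1/(5\cdot10^4K\bar L)$, then each iteration of Algorithm 1 contracts*
$$T:=\|\mathbf w-\mathbf w^*\|^2+10^4\eta^2\,\Xi(u)$$
*in conditional expectation by the factor $1-\min\{\rho,\eta\mu\}$.*

*Proof.* Condition on the current iterate $\mathbf w$ and table, and let $\mathbf w'$ be the next iterate. Take $u$ from (3) and $b_i=\|\beta_i\|/(n\pi_i)$. Evaluate $z_i$, $Z$ and $\Gamma$ at $\mathbf w$.

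Put $\mathbf h:=\mathbf g-\nabla\mathbf F(\mathbf w^*)$. Under AP, $\|\beta_j/(np_j)\|=S\le A+Z$ for every possible $j$. Also $\|\bar\alpha-\nabla\mathbf F(\mathbf w^*)\|\le A$. So every outcome satisfies
$$\|\mathbf h\|\le H:=2A+Z,\qquad\text{where } H^2\le5(A^2+Z^2).$$

We have $\mathbf w^*=\text{prox}_{\eta,\mathbf G}(\mathbf w^*-\eta\nabla\mathbf F(\mathbf w^*))$. Firm nonexpansiveness of the proximal operator therefore gives
$$\|\mathbf w'-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*-\eta\mathbf h\|^2-\zeta^2,\qquad\zeta:=\|\mathbf w-\mathbf w'-\eta\mathbf h\| .$$

Let $\delta$ be the maximum of $\|\mathbf w'-\mathbf w\|$ over the possible outcomes. Any two outcomes for $\mathbf w'$ are within $2\eta H$ of each other. Hence every outcome satisfies $\delta\le\zeta+3\eta H$, and so $\zeta^2\ge\delta^2/2-9\eta^2H^2$. By unbiasedness,

$$\mathbb E\|\mathbf w'-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-2\eta\Gamma+50\eta^2(A^2+Z^2)-\delta^2/2. \tag{14}$$

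Now set $y_i:=z_i+2\bar L\delta$, which does not depend on the draw. Then $|b_i-u_i|\le y_i$ and $Y^2\le2Z^2+8\bar L^2\delta^2$. Under either option the new value of $u_j$ is at most $y_j$, because $z_j$ is $2\bar L$-Lipschitz. Since $\Xi$ is monotone, (13) applies to the new table.

Add $10^4\eta^2$ times (13) to (14). The terms in $A^2$ cancel, leaving
$$\begin{aligned}\mathbb ET'\le{}&\|\mathbf w-\mathbf w^*\|^2+(1-\rho)10^4\eta^2\Xi(u)-2\eta\Gamma\\&+\eta^2(50+2\cdot10^4K)Z^2+\big(8\cdot10^4K\eta^2\bar L^2-\tfrac12\big)\delta^2 .\end{aligned}$$
By (2) and the bound on $\eta$, the second line is at most $\eta\Gamma$. The claim follows from $\Gamma\ge\mu\|\mathbf w-\mathbf w^*\|^2$. ∎

For the initial table, $A\le Z(\mathbf w^{(0)})$. So (2) gives

$$\Phi(u^{(0)})\le4n\bar L\mu\Delta. \tag{15}$$

**Proof of Theorem 1.** Take $\Xi:=2\Phi\le4nA^2$. Lemma 1 gives (13) with $\rho=1/(800n)$ and $K=28$. By (15),
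$$T^{(0)}\le(1+8\cdot10^4\eta^2n\bar L\mu)\Delta\le(1+n\eta\mu)\Delta.$$
Iterating Lemma 3 proves the theorem. ∎

**Proof of Theorem 2.** The hypothesis implies $\ell\le\sqrt n$. Take $\Xi:=\Phi+\ell\Psi$. Add Lemma 1 to $\ell$ times Lemma 2, and use $(\ell-6)\Phi\le\ell\Psi$. This gives (13) with $\rho=(\ell-6)/n$ and $K=2000\,\ell^9e^\ell$.

For $\eta=\ell/(n\mu)$, the step size condition of Lemma 3 is exactly $10^8\ell^{10}e^\ell\le n/\kappa$, and $\eta\mu\ge\rho$. Since $\Xi\le3\ell e^\ell\Phi$, (15) gives
$$T^{(0)}\le(1+12\cdot10^4\ell^3e^\ell\kappa/n)\Delta\le2\Delta.$$
Iterating Lemma 3 proves the first bound. The stated choice of $\ell$ is admissible for large $\lambda$, because $\ell\le\lambda$ and $10^8\le e^{19}$. ∎

## Appendix C: Proof of Theorem 3

Let
$$q:=\lfloor\kappa/4\rfloor,\qquad m:=\lfloor n/q\rfloor,\qquad m':=\lfloor(1-1/\lambda)m\rfloor,\qquad R:=k+1.$$
Then $3\le m\le8n/\kappa$. We build $q$ independent blocks with $m$ components each.

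**One block.** Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For a unit vector $\mathbf e$, put $\psi_{\mathbf e}(\mathbf x):=\chi(\|\mathbf x\|^2)\langle\mathbf e,\mathbf x\rangle$. Its Hessian vanishes unless $1/2<\|\mathbf x\|<1$, and has norm at most $C_0:=4\|\chi''\|_\infty+6\|\chi'\|_\infty$. Set
$$a:=\frac1{2C_0}\le\frac1{16},\qquad\gamma:=\frac a{2\sqrt{\lambda m}},\qquad s_r:=\gamma^{r-1}.$$

Take orthonormal vectors $\mathbf e_{r,i}$ for *levels* $r=1,\dots,R$ and $i=1,\dots,m$. Define $\mathbf x_0:=0$ and
$$\mathbf x_r:=\mathbf x_{r-1}+\frac{as_r}m\sum_{i=1}^m\mathbf e_{r,i},\qquad\varphi_i(\mathbf x):=\frac12\|\mathbf x\|^2-a\sum_{r=1}^Rs_r^2\,\psi_{\mathbf e_{r,i}}\Big(\frac{\mathbf x-\mathbf x_{r-1}}{s_r}\Big).$$

Let $\mathcal B_r$ be the open ball with center $\mathbf x_{r-1}$ and radius $s_r$. We have
$$\|\mathbf x_r-\mathbf x_{r-1}\|+s_{r+1}=(a/\sqrt m+\gamma)s_r\le s_r/2,$$
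so $\mathcal B_{r+1}$ lies in the concentric half of $\mathcal B_r$. At any point, therefore, at most one summand of $\varphi_i$ has a nonzero Hessian. Hence $\frac12I\preceq\nabla^2\varphi_i\preceq\frac32I$.

Near $\mathbf x_R$ all cutoffs equal $1$, and the average of the $\nabla\varphi_i$ is $\mathbf x-\mathbf x_R$. So $\mathbf x_R$ minimizes the average of the $\varphi_i$. Also $\|\mathbf x_R\|^2\le2a^2/m$.

Call $\mathbf x$ *$r$-blind* if $\|\mathbf x\|\ge1$, or if $|\langle\mathbf x,\mathbf e_{r,i}\rangle|\le as_r/(2m)$ for at least $m/\lambda$ indices $i$. Every $r$-blind point satisfies

$$\mathbf x\notin\mathcal B_{r+1}\qquad\text{and}\qquad\|\mathbf x-\mathbf x_R\|\ge\gamma^r. \tag{16}$$

If $\|\mathbf x\|\ge1$, this holds because $\mathcal B_{r+1}$ and $\mathbf x_R$ lie in the ball of radius $1/2$ about the origin. In the other case, both $\mathbf x_r$ and $\mathbf x_R$ have coordinate $as_r/m$ along every $\mathbf e_{r,i}$. Their distances from $\mathbf x$ are then at least $\sqrt{m/\lambda}\cdot as_r/(2m)=\gamma^r$.

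Let $\varphi_i^r$ be $\varphi_i$ with the sum truncated at level $r$. By (16), the two functions have the same value and gradient at $r$-blind points. The function $\varphi_i^r$ involves only $\mathbf e_{r,i}$ and the vectors of lower levels. Its gradient at $\mathbf x$ lies in the span of these vectors and $\mathbf x$.

**The instance.** Write $\mathbf w=(\mathbf w_1,\dots,\mathbf w_q)$, and give each block $\nu$ its own copy of the construction. Let
$$f_{\nu,i}(\mathbf w):=\frac{2\mu n}m\varphi_{\nu,i}(\mathbf w_\nu),$$
and let the remaining $n-qm$ components be zero. Each component is convex, with smoothness at most $3\mu n/m\le4q\mu\le\kappa\mu$. Moreover $\mu I\preceq\nabla^2\mathbf F\preceq3\mu I$ and $\mathbf w^*\neq0$, so

$$0<\Delta\le3\|\mathbf w^*\|^2\le6qa^2/m=24\lambda q\gamma^2. \tag{17}$$

**Stages.** A block on which $t$ steps have been completed is in *stage* $r=\lfloor t/m'\rfloor+1\le R$. Its *revealed* vectors are all those of levels below $r$, together with the $\mathbf e_{r,i}$ for the components selected during the current stage. Even counting a step in progress, at least $m-m'\ge m/\lambda$ vectors of level $r$ are unrevealed. We call a point of a block *blind* if it is $r$-blind for the block's current stage $r$.

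Suppose block $\nu$ receives $t_\nu$ steps in total and every block of the output is blind. By (16), Jensen's inequality and $\sum_\nu t_\nu\le k$,

$$\|\hat{\mathbf w}-\mathbf w^*\|^2\ge\sum_\nu\gamma^{2+2t_\nu/m'}\ge q\gamma^2\,\gamma^{2k/(qm')}. \tag{18}$$

**Span methods.** We show by induction that $V$ lies in the span of the revealed vectors. If it does, every point of $V$ is orthogonal to the unrevealed vectors, so it is blind in every block. The next gradient is then a gradient of a truncated function, and it again lies in the span of the revealed vectors. Thus the output is blind and (18) always holds.

**Oracle methods.** Give each triple $(\nu,r,i)$ its own group of $D$ coordinates. Choose its vector uniformly among the $D$ standard basis vectors of that group, independently of the others.

First run the method against the *truncated oracle*, which answers a query to a block in stage $r$ using $\varphi_{\nu,i}^r$. Its answers depend only on revealed vectors. So, conditionally on the method's random seed and the vectors revealed so far, the next point is determined and the unrevealed vectors are still uniform.

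Let $\tau:=as_R/(2m)$. A point of norm below $1$ has at most $\tau^{-2}$ coordinates exceeding $\tau$ in absolute value. A union bound over the unrevealed vectors of the current level shows that it fails to be blind with probability at most $m/(D\tau^2)$. Points of norm at least $1$ are always blind.

At most $k+q$ points matter: the queried block of each query, and the $q$ blocks of the output. For $D\ge2(k+q)m/\tau^2$, all of them are blind with probability at least $1/2$. On this event the run coincides with the run against the true oracle, and (18) holds. By averaging, there is a fixed instance whose expected squared error is at least half the right side of (18).

**The exponent.** Since $2q\le ne^{-\lambda}\le n/\lambda$,
$$qm'\ge(1-1/\lambda)(n-q)-q\ge n(1-2/\lambda).$$
Also $\log\gamma^{-2}\le\lambda+\log\lambda+\log(32/a^2)$, and $(1-2/\lambda)^{-1}\le1+4/\lambda$ for $\lambda\ge4$. Therefore
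$$\frac n{qm'}\log\gamma^{-2}\le\lambda+\log\lambda+C$$
for an absolute constant $C$. Combining this with (17) and (18) proves the theorem with $c_2=e^{-C}$. ∎

## Appendix D: Proof of Theorem 4

The hypothesis implies $\ell\le\sqrt n$, so (10) holds for $Q=e^{\ell/n}$. Let $\text{pos}(i)\in\{1,\dots,n\}$ be the position of $i$ in the queue. With $m=\lfloor n/\ell\rfloor$ and $u$ as in (3), define
$$\Xi:=\sum_iQ^{(\text{pos}(i)-m)_+}u_i^2,\qquad U^2:=\sum_i\pi_iu_i^2 .$$
The weights in $\Xi$ lie in $[1,e^\ell]$.

View an iteration as erasing the term of the drawn index and inserting a new term. No other term increases. The draw is a mixture of two branches.

- With probability $1/\ell$, the index comes from $\pi$. Term $i$ is then erased with probability $\pi_i$.
- Otherwise, the index is uniform among the first $m$. A term with $\text{pos}(i)\le m$ is erased with probability $1/m\ge1-1/Q$. Every term with $\text{pos}(i)>m$ is divided by $Q$.

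The inserted term is at most $e^\ell z_j^2$, and $p_j\le\pi_j+2\ell/n\le5\ell\pi_j$. By (10), $(1-1/\ell)(1-1/Q)\ge(\ell-2)/n$. Therefore

$$\mathbb E\,\Xi'\le\Big(1-\frac{\ell-2}n\Big)\Xi-\frac{U^2}\ell+5\ell e^\ell Z^2. \tag{19}$$

Since $p_i\ge\pi_i/\ell$ and $\|\beta_i\|\le n\pi_i(u_i+z_i)$,
$$\mathbb E\|\mathbf g-\nabla\mathbf F(\mathbf w^*)\|^2\le\|\nabla\mathbf F(\mathbf w)-\nabla\mathbf F(\mathbf w^*)\|^2+\sum_i\frac{\|\beta_i\|^2}{n^2p_i}\le Z^2+2\ell(U^2+Z^2).$$

Let $T:=\|\mathbf w-\mathbf w^*\|^2+2\ell^2\eta^2\Xi$. Nonexpansiveness of the proximal operator and (19) give
$$\mathbb ET'\le\|\mathbf w-\mathbf w^*\|^2-2\eta\Gamma+11\ell^3e^\ell\eta^2Z^2+\Big(1-\frac{\ell-2}n\Big)2\ell^2\eta^2\Xi .$$
By (2) and the hypothesis, the term in $Z^2$ is at most $\eta\Gamma$. As $\eta\mu=\ell/n$, we obtain $\mathbb ET'\le(1-(\ell-2)/n)\,T$.

Initially $\Xi\le2ne^\ell Z(\mathbf w^{(0)})^2$. So (2) gives $T^{(0)}\le(1+8\ell^4e^\ell\kappa/n)\Delta\le2\Delta$, and iterating completes the proof. ∎
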